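# Optimal Convergence Rates of the Partition-Insensitive Parallel ADMM for Nonconvex Penalized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Jiang and Zhang proposed a parallel linearized ADMM (LADMM) for nonconvex penalized smooth quantile regression. They proved convergence, without a rate, when the design has full column rank and the augmentation parameter exceeds $\sqrt{2n}\,L$, where $L$ is the smoothness constant of the loss. We show that the same iteration, run with a much smaller augmentation parameter, is an accelerated method. For a $\rho$-weakly convex penalty such as SCAD or MCP, any design $X$ and initial gap $\Delta$, it reaches an $\epsilon$-stationary point in $O((\rho+\sqrt{\rho L}\,\|X\|)\Delta/\epsilon^2)$ rounds. The parameters of the original theorem need $\Omega(\sqrt n L\|X\|^2\Delta/\epsilon^2)$ rounds in the worst case. On the unsmoothed quantile loss, $O(\epsilon^{-3})$ rounds suffice, with explicit constants and no condition on the data. Both bounds are optimal among zero-respecting methods over the corresponding classes of convex losses and weakly convex penalties. For the smooth quantile models we also prove linear convergence of the whole sequence, with no assumption of full rank, coercivity or bounded iterates.

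## 1 Introduction

Many estimators for high-dimensional linear models minimize a loss plus a penalty,
$$F(\beta)=\mathcal L(y-X\beta)+P(\beta),\qquad \beta\in\mathbb R^p, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. We are mainly interested in a quantile loss, smoothed or not, and a nonconvex sparsity penalty. When $n$ is large, the rows of $(X,y)$ are stored in blocks $(X_m,y_m)$ on $M$ machines, and the number of communication rounds becomes a principal cost.

Wu, Jiang and Zhang (2023) showed that LADMM can be run in this setting without consensus variables. For a given augmentation parameter $\mu$ and linearization parameter $\eta$, its iterates do not depend on the partition. Their Theorem 2, with the remark after it, gives convergence to a critical point for smooth quantile losses under
$$\mu>\sqrt{2n}\,L,\qquad \eta>\mu\|X\|^2,\qquad X^\top X\succ0, \tag{2}$$
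where $L$ is the Lipschitz constant of $\nabla\mathcal L$. These conditions exclude $p>n$ and the quantile loss itself, and they force a very short step $1/\eta$.

Tapia-Riera, Castera and Papadakis (2026) obtained much weaker conditions for the equivalent Chambolle–Pock iteration. They still require $2\eta-\rho>L\|X\|^2$, which limits the method to the speed of proximal gradient descent. This raises the question of how fast LADMM can be when only its two parameters may be changed.

We answer this question as follows.

- **Optimal accelerated rate.** The step $1/\eta$ can be of order $1/(\rho+\sqrt{\rho L}\,\|X\|)$, and $O(\eta\Delta/\epsilon^2)$ rounds suffice. No momentum step, restart or inner loop is added. A lower bound matches this up to an absolute constant.
- **No smoothing required.** The same theorem covers the unsmoothed quantile loss. The resulting round bound is uniform in the smoothing parameter.
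- **Linear convergence for every design.** For the smooth models, the iterates converge linearly from every starting point. This holds under the accelerated parameters, with an explicit exponent. It also holds under (2) with the rank condition and the factor $\sqrt{2n}$ removed.

Section 2 introduces the models and the stationarity measure. Section 3 recalls the algorithm, states the results and compares them with earlier work. Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\partial$ for the Fréchet subdifferential, and $f^*$ for the convex conjugate. Throughout, $\mathcal L:\mathbb R^n\to\mathbb R$ is convex, $P$ is proper and lower semicontinuous, and $\inf F>-\infty$.

### 2.1 Quantile Losses

For $\tau\in(0,1)$, the quantile loss is $u(\tau-1_{u<0})$. Its smooth versions $\mathcal L_{\tau,c}$ and $\mathcal L_{\tau,\kappa}$ vanish at zero and have derivatives
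$$\mathcal L_{\tau,c}'(u)=\begin{cases}\tau\min\{u/c,1\},&u\ge0,\\(1-\tau)\max\{u/c,-1\},&u<0,\end{cases}\qquad \mathcal L_{\tau,\kappa}'(u)=\min\{\tau,\max\{\tau-1,u/\kappa\}\}.$$
Summed over $n$ residuals, all three losses are $\sqrt n$-Lipschitz. The gradients of the smooth ones have Lipschitz constants $\max\{\tau,1-\tau\}/c$ and $1/\kappa$.

To treat them together we use a notion close to the smoothable functions of Beck and Teboulle (2012). Call $\mathcal L$ **$(L,\delta)$-smooth** if there is a convex $\tilde{\mathcal L}$ with $L$-Lipschitz gradient such that
$$0\le\mathcal L-\tilde{\mathcal L}\le\delta .$$
The case $\delta=0$ is ordinary smoothness. A $G$-Lipschitz loss is $(L,G^2/(2L))$-smooth for every $L>0$, as its Moreau envelope shows. The function $\tilde{\mathcal L}$ appears only in the proofs. The algorithm always uses $\mathcal L$.

### 2.2 Nonconvex Penalties

For $\rho>0$, the penalty $P$ is **$\rho$-weakly convex** if $P+\frac\rho2\|\cdot\|^2$ is convex. The penalties Snet, Mnet and Cnet add $\frac{\lambda_2}2\|\beta\|^2$ to SCAD, MCP and capped-$\ell_1$ with parameters $(a,\lambda_1)$. We allow $\lambda_2=0$. Snet is weakly convex with $\rho=1/(a-1)$, and Mnet with $\rho=1/a$. Cnet is not weakly convex.

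For these losses and penalties, classify $\beta$ by the position of each residual and each coefficient relative to the breakpoints. This divides $\mathbb R^p$ into finitely many relatively open polyhedra, which we call cells. On a cell $C$, the objective agrees with a quadratic $Q_C$ defined on the affine hull of $C$. Let $\sigma_C$ be the smallest absolute value of a nonzero eigenvalue of its Hessian, with $\sigma_C=\infty$ if there is none. Put
$$\sigma(\beta)=\min\{\sigma_C:\ \beta\in\overline C,\ \nabla Q_C(\beta)=0\}.$$

### 2.3 Proximal Operator

Let $\operatorname{prox}_{t,f}(v)=\arg\min_u\{f(u)+\frac t2\|u-v\|^2\}$. If there are several global minimizers, any one may be taken. For a $\rho$-weakly convex penalty we measure stationarity by the gradient norm of the Moreau envelope, as in Davis and Drusvyatskiy (2019):
$$\Gamma(\beta)=2\rho\,\|\beta-\operatorname{prox}_{2\rho,F}(\beta)\|.$$
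We call $\beta$ **$\epsilon$-stationary** if $\Gamma(\beta)\le\epsilon$. It then lies within $\epsilon/(2\rho)$ of a point at which $F$ has a subgradient of norm at most $\epsilon$.

## 3 The Parallel LADMM Algorithm

### 3.1 LADMM Algorithm

With $r=y-X\beta$ imposed as a constraint, the augmented Lagrangian of (1) is
$$L_\mu(\beta,r,d)=\mathcal L(r)+P(\beta)-d^\top(X\beta+r-y)+\tfrac\mu2\|X\beta+r-y\|^2 .$$
Its critical points satisfy $X^\top d\in\partial P(\beta)$, $d\in\partial\mathcal L(r)$ and $X\beta+r=y$. LADMM generates $w^k=(\beta^k,r^k,d^k)$ by
$$\begin{aligned}
\beta^{k+1}&=\operatorname{prox}_{\eta,P}\Big(\beta^k-\frac\mu\eta\sum_{m=1}^M X_m^\top\big(X_m\beta^k+r_m^k-y_m-d_m^k/\mu\big)\Big),\\
r^{k+1}&=\operatorname{prox}_{\mu,\mathcal L}\big(y+d^k/\mu-X\beta^{k+1}\big),\\
d^{k+1}&=d^k-\mu\big(X\beta^{k+1}+r^{k+1}-y\big).
\end{aligned}\tag{3}$$
For a separable loss the last two updates are local, so each iteration takes one communication round.

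A **standard start** consists of $\beta^0\in\operatorname{dom}P$, $r^0=y-X\beta^0$ and $d^0\in\partial\mathcal L(r^0)$. We write $\Delta=F(\beta^0)-\inf F$. Since $d^k\in\partial\mathcal L(r^k)$, the violation of the critical point conditions can be monitored through
$$R_k=\max\Big\{\operatorname{dist}\big(X^\top d^k,\partial P(\beta^{k+1})\big),\ \sqrt{\mu\eta}\,\|X\beta^{k+1}+r^k-y\|\Big\}.$$

### 3.2 Convergence Rates

We replace (2) by
$$\eta\ge\mu\|X\|^2,\qquad \mu\eta\ge16\rho L,\qquad \eta\ge8\rho. \tag{4}$$
The smoothness of the loss now constrains only the product $\mu\eta$. Our main result is proved in Appendix A.

**Theorem 1.** *Let $\mathcal L$ be $(L,\delta)$-smooth, let $P$ be $\rho$-weakly convex, and let $X$ and $y$ be arbitrary. Run (3) from a standard start with parameters satisfying (4).*

*(a) For every $N\ge1$,*
$$\frac1N\sum_{k=1}^N\Gamma(\beta^k)^2\le\frac{72\,\eta\,(\Delta+2\delta)}N+168\,\rho\,\delta .$$

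*(b) If $\delta=0$, then $\Gamma(\beta^{k+1})\le3R_k$ for all $k$, and for every $N\ge1$,*
$$\min_{N\le k<2N}R_k^2\le\frac{2\eta\Delta}{N}\Big(1+\frac{\eta^2}{\rho^2N}\Big).$$

Part (a) bounds the expected squared stationarity of a uniformly chosen iterate. Part (b) shows that, for smooth losses, a computable stopping rule has the same leading-order cost. Making $\eta$ as small as (4) allows gives the following bound.

**Corollary 1.** *Let $\mathcal L$ be $G$-Lipschitz with an $L_0$-Lipschitz gradient. One of $G$ and $L_0$ may be infinite, in which case that assumption is dropped. Let $P$ be $\rho$-weakly convex, let $s\ge\|X\|$ be positive, and let $0<\epsilon^2\le4\rho\Delta$. Set*
$$L=\min\{L_0,\ 168\rho G^2/\epsilon^2\},\qquad \eta=\max\{8\rho,\ 4s\sqrt{\rho L}\},\qquad \mu=\eta/s^2 .$$
*From a standard start, $\frac1N\sum_{k=1}^N\Gamma(\beta^k)^2\le\epsilon^2$ whenever $N\ge150\eta\Delta/\epsilon^2$. The number of rounds is therefore*
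$$O\left(\Big(\rho+s\min\Big\{\sqrt{\rho L_0},\ \frac{\rho G}{\epsilon}\Big\}\Big)\frac{\Delta}{\epsilon^2}\right). \tag{5}$$

If $\epsilon^2>4\rho\Delta$, the starting point is already $\epsilon$-stationary. For $\mathcal L_{\tau,c}$ one may take $G=\sqrt n$ and $L_0=1/c$. This includes the unsmoothed loss, $c=0$.

**Remark 1.** The factor $\eta$ in Theorem 1 is necessary. Take a quantile loss with SCAD or MCP, any $\eta>\rho$, and a design whose only nonzero entries are $X_{11}=2\epsilon/\tau\le s$ and $X_{22}=s$. Let $y=(y_1,0,\dots,0)^\top$ and use the standard start with $\beta^0=(a\lambda_1,0)^\top$ and $d^0=(\tau,0,\dots,0)^\top$.

While the first residual is large, each round increases $\beta_1$ by $2\epsilon/\eta$ and lowers $F$ by $4\epsilon^2/\eta$, and $\Gamma$ stays equal to $2\epsilon$. As $y_1\to\infty$, this phase lasts $(1+o(1))\eta\Delta/(4\epsilon^2)$ rounds. So every parameter choice allowed by (2) needs $\Omega(\sqrt nL\|X\|^2\Delta/\epsilon^2)$ rounds. When $\|X\|^2\asymp n$, $\rho\asymp1$ and $c\le1$, Corollary 1 lowers the coefficient of $\Delta/\epsilon^2$ from $n^{3/2}/c$ to $\sqrt{n/c}$.

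**Remark 2.** For $\mathcal L=\frac L2\|\cdot\|^2$, the dual update reads
$$d^{k+1}=\tfrac{L}{L+\mu}\,d^k+\tfrac{\mu}{L+\mu}\nabla\mathcal L(y-X\beta^{k+1}).$$
When $\mu\ll L$, the multiplier averages many past gradients and plays the role of momentum. A large $\mu$ suppresses this effect.

**Remark 3.** If $s$ is chosen independently of the partition, so are all the iterates. The locally computable choice $s^2=\sum_m\|X_m\|^2$ used by Wu, Jiang and Zhang increases (5) by a factor of at most $\sqrt M$.

We next consider the whole sequence. The proof is in Appendix B.

**Theorem 2.** *Let $\mathcal L$ be a smooth quantile loss with $L$-Lipschitz gradient, and let $X$, $y$ and $w^0$ be arbitrary.*

*(a) If $P$ is Snet or Mnet and (4) holds, then $w^k$ converges to a critical point $w^*=(\beta^*,r^*,d^*)$ of $L_\mu$, and*
$$\|w^k-w^*\|=O\left(\exp\Big(-\frac{\min\{\rho,\sigma(\beta^*)\}}{108\,\eta}\,k\Big)\right).$$

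*(b) If $P$ is Snet, Mnet or Cnet, $\mu>L$ and $\eta>\mu\|X\|^2$, then $w^k$ converges R-linearly to a critical point of $L_\mu$.*

Part (b) contains Theorem 2 of Wu, Jiang and Zhang. Both parts allow $p>n$ with $\lambda_2=0$, where $F$ is not coercive.

Finally, (5) cannot be improved. Consider methods that store vectors in $\mathbb R^p$ and $\mathbb R^n$, initially $0$ and $y$, and in each round multiply once by $X^\top$ and then once by $X$. Call a run **zero-respecting** if no other operation enlarges the union of the supports of the stored vectors in either space.

**Theorem 3.** *Let $\rho,s,\Delta,\epsilon>0$ and $L_0,G\in(0,\infty]$. Suppose that*
$$K=\min\Big\{\frac s2\sqrt{L_0/\rho},\ \frac{sG}{16\epsilon}\Big\}\quad\text{satisfies}\quad 1\le K\le\frac{\rho\Delta}{1024\,\epsilon^2}.$$
*There is a problem with loss, penalty and design as in Corollary 1, and with $F(0)-\inf F\le\Delta$, on which every zero-respecting run needs more than $\rho K\Delta/(512\epsilon^2)$ rounds to produce an $\epsilon$-stationary point.*

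The proof is in Appendix C. On that problem, linear combinations, $\nabla\mathcal L$, the proximal maps of $\mathcal L$, and $\operatorname{prox}_{t,P}$ with $t>\rho$ do not enlarge supports. The bound therefore applies to LADMM and to proximal gradient and primal–dual methods, with or without momentum or inner loops. In Corollary 1 we have $\eta\le832\rho K$, so the upper and lower bounds differ by an absolute constant.

### 3.3 Comparison with Other Algorithms

- **The same iteration with a smooth loss.** LADMM is a form of the method of Chambolle and Pock (2011). For its primal-extrapolated form and a weakly convex penalty, Shumaylov et al. (2024) assume $\mu>3L$ and $\eta>\mu\|X\|^2$. The closest work is Tapia-Riera, Castera and Papadakis (2026), who prove convergence of bounded sequences for semialgebraic objectives. Their condition (6) implies $2\eta-\rho>L\|X\|^2$. By Remark 1, it cannot give a bound better than order $L\|X\|^2\Delta/\epsilon^2$. For weakly convex penalties with $\eta>\rho$, their range includes that of Theorem 2(b). There we add the linear rate, the Cnet penalty and the removal of boundedness.

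- **ADMM with a nonsmooth loss.** Mirzaeifard et al. (2023) smooth the quantile loss and let the augmentation parameter grow. Lin, Yang, Chen and Ma (2026) analyze fixed-parameter ADMM under subtransversality and level-boundedness. They obtain convergence and an $O(\epsilon^{-2})$ bound for sufficiently large parameters, with a problem-dependent threshold and a constant that may depend on the trajectory. Their order in $\epsilon$ is better for a fixed regular problem. Our bound is uniform over all data with given $\rho,s,G,\Delta$.

- **Methods designed for acceleration.** Accelerated inexact proximal point methods attain the square-root dependence on smoothness (Kong, Melo and Monteiro, 2019). Smoothing with accelerated inner loops attains order $\epsilon^{-3}$ up to logarithms (Drusvyatskiy and Paquette, 2019). Pan, Zheng and Li (2026) and Zhang, Xu and So (2026) construct optimal methods for nonconvex–concave minimax problems, the latter with a single loop. Our contribution is that the existing iteration (3) attains the optimal bounds for (1) without modification.

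## 4 Conclusion and Discussion

With suitable constant parameters, partition-insensitive LADMM has optimal round complexity for convex losses with weakly convex penalties. On the smooth quantile models it also converges linearly for every design.

The results have three limits. For the unsmoothed loss, the parameters depend on the target accuracy, and we do not claim that the sequence converges for those fixed parameters. The accelerated bounds do not cover Cnet. The lower bound concerns zero-respecting methods and the whole class in Corollary 1, so faster methods for a particular loss and penalty are not excluded. We have not optimized the numerical constants or run experiments.

## Appendix A. Proof of Theorem 1 and Corollary 1

The proof has four steps.

- First, we write (3) as a proximal point iteration in a semidefinite metric, following He and Yuan (2012).
- Second, we construct an envelope of the Lagrangian that decreases along the iterates, up to an error proportional to $\delta$.
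- Third, we show that this decrease controls $\Gamma$.
- Finally, we transfer the bound to $R_k$.

Using an envelope as a Lyapunov function follows Davis and Drusvyatskiy (2019). The classical saddle envelope (Attouch and Wets, 1983; Grimmer et al., 2023) adds a quadratic in the primal variable and subtracts one in the dual variable. Ours adds a quadratic in both, in the metric of the algorithm. The condition on $\mu\eta$ keeps the inner problem concave in the dual variable.

### A.1 Reformulation

Put $\gamma=1/(2L)$ and $\alpha=2\rho/\eta$. By (4),
$$\alpha\le\tfrac14,\qquad \alpha\eta=2\rho,\qquad \alpha/\mu\le\gamma/4,\qquad \alpha^2\|X\|^2\le\rho\gamma/2. \tag{6}$$
For $z=(z_1,z_2)\in\mathbb R^p\times\mathbb R^n$, define
$$H=\begin{pmatrix}\eta I&-X^\top\\-X&I/\mu\end{pmatrix}\succeq0,\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
$$\|z\|_H^2=\langle Hz,z\rangle,\qquad [z]^2=\rho\|z_1\|^2+\gamma\|z_2\|^2 .$$
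The Cauchy–Schwarz inequality and (6) give
$$\|(Hz)_1\|\le\sqrt\eta\,\|z\|_H,\qquad \|(Hz)_2\|\le\frac{\|z\|_H}{\sqrt\mu},\qquad \|z\|_H\le\sqrt\eta\,\|z_1\|+\frac{\|z_2\|}{\sqrt\mu}\le\frac{3[z]}{2\sqrt\alpha}. \tag{7}$$
By direct computation, and by (7) applied to $Jz'$,
$$\langle JHz,z\rangle=\eta\|z_1\|^2-\|z_2\|^2/\mu,\qquad \alpha|\langle JHz,z'\rangle|\le\tfrac34\|z\|_H\,[z']. \tag{8}$$

Let
$$T(b,e)=\big(\partial P(b)-X^\top e\big)\times\big(\partial\mathcal L^*(e)+Xb-y\big),$$
and define $\tilde T$ in the same way with $\tilde{\mathcal L}$ in place of $\mathcal L$. Set $d^{-1}=d^0$ and
$$z^k=(\beta^k,d^{k-1}),\qquad h^k=z^{k+1}-z^k,\qquad t^k=Hh^k,\qquad q_k=\|h^k\|_H .$$

**Lemma 1.** *For $k\ge0$ we have $-t^k\in T(z^{k+1})$ and $R_k^2\le\eta q_k^2$. Moreover, if $t\in T(z)$ and $t'\in\tilde T(z')$, then*
$$\langle t-t',z-z'\rangle\ge-\rho\|z_1-z_1'\|^2+\gamma\|z_2-z_2'\|^2-\delta. \tag{9}$$
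*If $\delta=0$, then (9) holds with $2\gamma$ in place of $\gamma$.*

*Proof.* The last two updates in (3), or the standard start when $k=0$, give
$$d^k\in\partial\mathcal L(r^k),\qquad \mu(X\beta^k+r^k-y)=-h_2^k .$$
The first update then gives $X^\top(d^k+h_2^k)-\eta h_1^k\in\partial P(\beta^{k+1})$. Also $r^k\in\partial\mathcal L^*(d^k)$ and $r^k+X\beta^{k+1}-y=Xh_1^k-h_2^k/\mu$. These are the two components of the claimed inclusion. The bound on $R_k$ follows from (7).

In (9), the terms containing $X$ cancel, and weak convexity gives the first term on the right. For the rest, note that $\tilde{\mathcal L}^*$ is $2\gamma$-strongly convex and $\mathcal L^*\le\tilde{\mathcal L}^*\le\mathcal L^*+\delta$. For $r\in\partial\mathcal L^*(e)$ and $r'\in\partial\tilde{\mathcal L}^*(e')$,
$$\mathcal L^*(e')\ge\mathcal L^*(e)+\langle r,e'-e\rangle,\qquad \tilde{\mathcal L}^*(e)\ge\tilde{\mathcal L}^*(e')+\langle r',e-e'\rangle+\gamma\|e-e'\|^2 .$$
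Adding these gives $\langle r-r',e-e'\rangle\ge\gamma\|e-e'\|^2-\delta$. If $\delta=0$, the first inequality also gains the term $\gamma\|e-e'\|^2$. ∎

### A.2 The Envelope

Define
$$S(b,e)=P(b)+\langle e,y-Xb\rangle-\tilde{\mathcal L}^*(e),\qquad \Phi_k(z)=S(z)+\frac\alpha2\|z-z^k\|_H^2 .$$
By (6), $\Phi_k$ is $\rho$-strongly convex in $b$ and $\frac74\gamma$-strongly concave in $e$, with a bilinear coupling. It therefore has a unique saddle point $\hat z=(\hat b,\hat e)$. Suppressing the index $k$ in $\hat z$ and $\xi$, put
$$V_k=\Phi_k(\hat z),\qquad \xi=z^{k+1}-\hat z,\qquad E_k=[\xi]^2+q_k^2 .$$
The optimality conditions for the saddle point are
$$\alpha JH(z^k-\hat z)=\alpha JH\xi-\alpha Jt^k\in\tilde T(\hat z). \tag{10}$$

**Lemma 2.** *For $k\ge0$,*
$$V_k-V_{k+1}\ge\alpha\big(E_k/6-\delta\big),\qquad V_k\ge F(\hat b)-\delta .$$
*In addition, $V_0\le F(\beta^0)+\delta$.*

*Proof.* Apply (9) to $-t^k\in T(z^{k+1})$ and to (10):
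$$\langle-t^k-\alpha JH\xi+\alpha Jt^k,\xi\rangle\ge-\rho\|\xi_1\|^2+\gamma\|\xi_2\|^2-\delta .$$
By (6) and (8), this implies
$$\langle t^k,\xi\rangle\le-\tfrac34[\xi]^2+\tfrac34q_k[\xi]+\delta. \tag{11}$$

Expanding the squares gives $\Phi_{k+1}(z)=\Phi_k(z)+\alpha\langle t^k,z^{k+1}-z\rangle-\frac\alpha2q_k^2$. We have $V_{k+1}\le\sup_e\Phi_{k+1}(\hat b,e)$, and $\Phi_k(\hat b,\cdot)$ is strongly concave with maximizer $\hat e$. Hence
$$V_{k+1}\le V_k+\alpha\langle t^k,\xi\rangle-\frac\alpha2q_k^2+\sup_e\Big\{\alpha\langle t_2^k,\hat e-e\rangle-\frac{7\gamma}8\|e-\hat e\|^2\Big\}.$$
The supremum equals $2\alpha^2\|t_2^k\|^2/(7\gamma)$, which is at most $\alpha q_k^2/14$ by (6) and (7). With (11), we obtain
$$\frac{V_k-V_{k+1}}\alpha\ge\frac34[\xi]^2-\frac34q_k[\xi]+\frac37q_k^2-\delta\ge\frac{E_k}6-\delta .$$
The last step uses $(\frac34-\frac16)(\frac37-\frac16)>(\frac38)^2$.

Since $H\succeq0$,
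$$V_k=\sup_e\Phi_k(\hat b,e)\ge P(\hat b)+\tilde{\mathcal L}(y-X\hat b)\ge F(\hat b)-\delta .$$

For the initial value, let $e^0=\nabla\tilde{\mathcal L}(r^0)$. Strong concavity gives, for all $e$,
$$S(\beta^0,e)\le F(\beta^0)-\gamma\|e-e^0\|^2 .$$
Because $d^0\in\partial\mathcal L(r^0)$, we also have $S(\beta^0,d^0)\ge F(\beta^0)-\delta$. Thus $\gamma\|d^0-e^0\|^2\le\delta$, and
$$V_0\le\sup_e\Big\{F(\beta^0)-\gamma\|e-e^0\|^2+\frac\gamma8\|e-d^0\|^2\Big\}\le F(\beta^0)+\frac\delta4 .\qquad∎$$

### A.3 Stationarity

**Lemma 3.** *Let $\bar b^k=\operatorname{prox}_{2\rho,F}(\beta^{k+1})$. Then $\Gamma(\beta^{k+1})^2\le24\rho(E_k+\delta)$. If $\delta=0$, then also $|V_k-F(\bar b^k)|\le6E_k$.*

*Proof.* By the sum rule, there is $\bar e\in\partial\mathcal L(y-X\bar b^k)$ such that $\bar z=(\bar b^k,\bar e)$ satisfies
$$\big(2\rho(\beta^{k+1}-\bar b^k),\,0\big)\in T(\bar z). \tag{12}$$
Put $\zeta=\hat z-\bar z$, so that $\beta^{k+1}-\bar b^k=\xi_1+\zeta_1$. Apply (9) to (12) and (10). The terms $\alpha\eta\xi_1$ and $2\rho\xi_1$ cancel, leaving
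$$[\zeta]^2\le\alpha\big\langle(-X^\top\xi_2,\ X\xi_1-\xi_2/\mu),\zeta\big\rangle-\alpha\langle Jt^k,\zeta\rangle+\delta .$$
By (6), the first term is at most $(2^{-1/2}+\frac14)[\xi][\zeta]\le[\xi][\zeta]$. By (8), the second is at most $\frac34q_k[\zeta]$. Therefore
$$[\zeta]\le[\xi]+\tfrac34q_k+\sqrt\delta, \tag{13}$$
and
$$\Gamma(\beta^{k+1})^2\le4\rho\big([\xi]+[\zeta]\big)^2\le4\rho\big(2[\xi]+\tfrac34q_k+\sqrt\delta\big)^2\le24\rho(E_k+\delta).$$

Now let $\delta=0$. Lemma 2 and the definition of $\bar b^k$ give
$$V_k\ge F(\hat b)\ge F(\bar b^k)-\rho\|\xi_1\|^2\ge F(\bar b^k)-E_k .$$
In the other direction, (7) and (13) give
$$\begin{aligned}V_k\le\Phi_k(\bar b^k,\hat e)&\le F(\bar b^k)+\tfrac\alpha2\|\xi+(\zeta_1,0)-h^k\|_H^2\\&\le F(\bar b^k)+\tfrac12\big(3[\xi]+\tfrac{13}8q_k\big)^2\le F(\bar b^k)+6E_k .\qquad∎\end{aligned}$$

*Proof of Theorem 1(a).* Summing Lemma 2 yields
$$\sum_{k=0}^{N-1}E_k\le\frac{3\eta}\rho(\Delta+2\delta)+6N\delta. \tag{14}$$
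Combine this with Lemma 3. ∎

*Proof of Corollary 1.* The parameters satisfy (4). By Section 2.1, the loss is $(L,\delta)$-smooth with $\delta\le\epsilon^2/(336\rho)\le\Delta/84$. For $N\ge150\eta\Delta/\epsilon^2$, each term in Theorem 1(a) is at most $\epsilon^2/2$. ∎

### A.4 The Computable Residual

*Proof of Theorem 1(b).* Here $\delta=0$ and $T=\tilde T$. By the definition of $R_k$, some $t\in T(z^{k+1})$ has $\|t_1\|\le R_k$ and $\|t_2\|\le R_k/\sqrt{\mu\eta}$. Applying (9) to $t$ and (12) gives $[z^{k+1}-\bar z]^2\le\langle t,z^{k+1}-\bar z\rangle$. Hence
$$\Gamma(\beta^{k+1})^2\le4\rho\big(\|t_1\|^2/\rho+\|t_2\|^2/\gamma\big)\le\tfrac92R_k^2,$$
which proves the first claim.

For the second, set $\theta=\eta/(8\rho)\ge1$ and $W_k=S(z^{k+1})+\theta q_k^2$. The inclusion $-t^k\in T(z^{k+1})$ implies, for all $b$ and $e$,
$$S(b,d^k)\ge S(z^{k+1})+\langle t_1^k,\beta^{k+1}-b\rangle-\tfrac\rho2\|\beta^{k+1}-b\|^2, \tag{15}$$
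$$S(\beta^{k+1},e)\le S(z^{k+1})+\langle t_2^k,e-d^k\rangle-\gamma\|e-d^k\|^2. \tag{16}$$

Fix $k\ge1$, and write $h^k=(u,v)$ and $\omega=\|h^k-h^{k-1}\|_H$. Use (15) with $b=\beta^k$, and (16) at index $k-1$ with $e=d^k$. By (8) and then (7),
$$\begin{aligned}S(z^k)-S(z^{k+1})&\ge(\eta-\tfrac\rho2)\|u\|^2-\tfrac1\mu\|v\|^2+\langle t_2^k-t_2^{k-1},v\rangle\\&\ge(\eta-\tfrac\rho2)\|u\|^2-\tfrac5{4\mu}\|v\|^2-\omega^2 .\end{aligned}$$
The last statement of Lemma 1, applied at $z^{k+1}$ and $z^k$, gives
$$q_{k-1}^2-q_k^2-\omega^2=2\langle t^{k-1}-t^k,h^k\rangle\ge-2\rho\|u\|^2+\tfrac2L\|v\|^2 .$$
Add $\theta$ times this inequality to the previous one. Since $\rho\le\eta/8$ and $2\theta/L\ge4/\mu$,
$$W_{k-1}-W_k\ge\tfrac{11}{16}\eta\|u\|^2+\tfrac{11}{4\mu}\|v\|^2\ge\tfrac12q_k^2, \tag{17}$$
where the last step uses (7).

It remains to bound $W_k$. Maximizing (16) over $e$ gives
$$\inf F\le F(\beta^{k+1})\le S(z^{k+1})+\tfrac L{2\mu}q_k^2\le W_k .$$
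Taking $b=\hat b$ in (15), and using $S(\hat b,d^k)\le F(\hat b)\le V_k$, gives
$$W_k\le V_k+\sqrt{8\theta}\,q_k[\xi]+\tfrac12[\xi]^2+\theta q_k^2\le V_k+\tfrac52\theta E_k .$$
By (14), some $j<N$ has $E_j\le24\theta\Delta/N$. Since $V_j\le F(\beta^0)$,
$$W_j-\inf F\le\Delta\Big(1+\frac{60\theta^2}N\Big)\le\Delta\Big(1+\frac{\eta^2}{\rho^2N}\Big).$$
Sum (17) over $k>j$ and use $R_k^2\le\eta q_k^2$. This gives $\sum_{k\ge N}R_k^2\le2\eta\Delta(1+\eta^2/(\rho^2N))$, and the claim follows. ∎

## Appendix B. Proof of Theorem 2

Piecewise quadratic objectives are known to satisfy a local Kurdyka–Łojasiewicz inequality with exponent $1/2$; see Li and Pong (2018). We need the following elementary version, which also applies to unbounded sequences.

**Lemma 4.** *Suppose that $g^k\in\partial F(b^k)$, $g^k\to0$ and $F(b^k)\to v\in\mathbb R$. Let $C_k$ be the cell containing $b^k$. Then $\|\nabla Q_{C_k}(b^k)\|\le\|g^k\|$, and for all large $k$,*
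$$|F(b^k)-v|\le\frac{\|g^k\|^2}{2\sigma_{C_k}} .$$

*Proof.* Cells are relatively open, so $\nabla Q_{C_k}(b^k)$ is the projection of $g^k$ onto the subspace parallel to $C_k$. This proves the first claim.

Let $C$ be a cell visited infinitely often. The range of the affine map $\nabla Q_C$ is closed, so it contains $0$. Let $v_C$ be the value of $Q_C$ at a zero of its gradient. Diagonalizing the Hessian gives
$$|Q_C(b)-v_C|\le\frac{\|\nabla Q_C(b)\|^2}{2\sigma_C}$$
on the affine hull of $C$. Passing to the limit along the visits to $C$ shows that $v_C=v$. As there are finitely many cells, the lemma follows. ∎

*Proof of Theorem 2(a).* For an arbitrary start, Lemmas 1–3 hold for $k\ge1$, apart from the bound on $V_0$, which is not needed. With $\delta=0$, the sequence $V_k$ decreases to a finite limit $V_\infty$, and
$$E_k\le\frac{3\eta}\rho(V_k-V_{k+1})\to0 .$$
By Lemma 3, $F(\bar b^k)\to V_\infty$, and $2\rho(\beta^{k+1}-\bar b^k)\in\partial F(\bar b^k)$ has squared norm at most $24\rho E_k$. Let $C_k$ be the cell of $\bar b^k$. Lemmas 3 and 4 give, for large $k$,
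$$V_k-V_\infty\le\Big(6+\frac{12\rho}{\sigma_{C_k}}\Big)E_k\le\frac{54\,\eta}{\min\{\rho,\sigma_{C_k}\}}(V_k-V_{k+1}). \tag{18}$$
Thus $V_k-V_\infty$ decays geometrically. Since $q_k^2\le E_k=O(V_k-V_\infty)$, the sequence $Hz^k$ converges geometrically with half the exponent.

The updates can be written as
$$r^k=\operatorname{prox}_{\mu,\mathcal L}\big(y+(Hz^k)_2\big),\qquad d^k=\mu\big(y+(Hz^k)_2-r^k\big),$$
$$\beta^{k+1}=\operatorname{prox}_{\eta,P}\big(((Hz^k)_1+2X^\top d^k)/\eta\big).$$
These are Lipschitz functions of $Hz^k$, because $\eta>\rho$. So $w^k$ converges at the same rate. Its limit is a fixed point of (3), and hence a critical point of $L_\mu$.

Now $\bar b^k\to\beta^*$. Every cell $C$ visited infinitely often therefore has $\beta^*\in\overline C$ and $\nabla Q_C(\beta^*)=0$. Hence (18) eventually holds with $\sigma(\beta^*)$ in place of $\sigma_{C_k}$, which gives the stated exponent. ∎

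*Proof of Theorem 2(b).* As in Wu, Jiang and Zhang (2023), we follow $A_k=L_\mu(w^k)$. For $k\ge1$ we have $d^k=\nabla\mathcal L(r^k)$. Write $w^{k+1}-w^k=(u,\varphi,v)$, so that $\|v\|\le L\|\varphi\|$.

The $\beta$-update lowers $L_\mu$ by at least $\frac12(\eta-\mu\|X\|^2)\|u\|^2$. The $r$-update lowers it by
$$\mathcal L(r^k)-\mathcal L(r^{k+1})+\langle d^{k+1},\varphi\rangle+\frac\mu2\|\varphi\|^2\ge\frac{\|v\|^2}{2L}+\frac\mu2\|\varphi\|^2\ge\frac{\|v\|^2}L+\frac{\mu-L}2\|\varphi\|^2 .$$
The $d$-update raises it by $\|v\|^2/\mu$. Since $\mu>L$, there is $c_0>0$ with
$$A_k-A_{k+1}\ge c_0\|w^{k+1}-w^k\|^2 .$$

Because $y-X\beta^{k+1}=r^{k+1}+v/\mu$, convexity and smoothness of $\mathcal L$ give
$$0\le A_{k+1}-F(\beta^{k+1})\le\frac{\|v\|^2}{2\mu}.$$
Thus $A_k$ decreases to a finite limit $A_\infty$, the increments tend to zero, and $F(\beta^k)\to A_\infty$. The optimality condition of the $\beta$-update shows that
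$$X^\top\big(d^{k+1}+\mu Xu+\mu\varphi-\nabla\mathcal L(r^{k+1}+v/\mu)\big)-\eta u\in\partial F(\beta^{k+1}).$$
This vector has norm $O(\|w^{k+1}-w^k\|)$. By Lemma 4, $A_{k+1}-A_\infty=O(A_k-A_{k+1})$. So $A_k-A_\infty$ and the increments decay geometrically, and $w^k$ converges R-linearly. Since $P$ is continuous, the limit is a fixed point of (3), and hence a critical point of $L_\mu$. ∎

## Appendix C. Proof of Theorem 3

We adapt the chain construction of Carmon et al. (2021) and Zhou and Gu (2019) to the measure $\Gamma$ and to Lipschitz losses.

Put
$$\ell=\lfloor K\rfloor,\qquad B=\frac{16\epsilon}{\rho\sqrt\ell},\qquad Z=\frac{\rho\ell\Delta}{128\epsilon^2}\ge8\ell^2,\qquad n=p=\lfloor Z\rfloor-\ell^2 .$$
Let $P(b)=\frac\rho2\sum_j(B^2-b_j^2)$ on $[0,B]^p$, and $P=\infty$ elsewhere. With the convention $b_0=B$, define $X$ and $y$ by
$$(y-Xb)_j=\tfrac s2\phi_j,\qquad \phi_j=b_{j-1}-b_j\quad(1\le j\le p),$$
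and set $\phi_{p+1}=0$. Then $\|X\|\le s$. Finally, let
$$L'=\frac{4\rho\ell^2}{s^2}\le L_0,\qquad \mathcal L(r)=\min_x\Big\{\frac{L'}2\|x\|^2+G\|r-x\|\Big\},$$
read as $\frac{L'}2\|r\|^2$ if $G=\infty$. This loss is convex and $G$-Lipschitz, with an $L'$-Lipschitz gradient. We have $\nabla\mathcal L(r)=\vartheta L'r$ for some $\vartheta=\vartheta(r)\in(0,1]$, and $\|\nabla\mathcal L(r)\|=G$ if $\vartheta<1$. Also $F\ge0$ and $F(0)\le\frac\rho2B^2(p+\ell^2)\le\Delta$.

**Lemma 5.** *If $g\in\partial F(b)$ and some $b_j\le B/2$, then $\|g\|\ge2\epsilon$.*

*Proof.* Where $b_i<B$, the normal cone of the box contributes a nonpositive term to $g_i$. Therefore
$$|g_i|/\rho\ge b_i+\vartheta\ell^2(\phi_i-\phi_{i+1})\qquad\text{whenever } b_i<B. \tag{19}$$
Extend $g$ by zero outside $\{1,\dots,p\}$. We claim that
$$\rho\vartheta\ell^2|\phi_j|\le\sum_{i\in I_j}|g_i|,\qquad I_j=\begin{cases}\{j,\dots,j+2\ell-1\},&\phi_j\ge0,\\\{j-2\ell,\dots,j-1\},&\phi_j<0.\end{cases} \tag{20}$$

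Suppose $\phi_j>0$, and note that $\phi_i>0$ implies $b_i<B$. If $\phi_{j'}\le0$ for some $j'\in(j,j+2\ell]$, take the first such $j'$. Summing (19) over $j\le i<j'$ gives (20). Otherwise $j+2\ell\le p$, and we choose $j'\in(j+\ell,j+2\ell]$ minimizing $\phi_{j'}$. Then $b_i\ge\ell\phi_{j'}$ for $j\le i\le j+\ell$. The same sum is now at least
$$\ell^2\phi_{j'}+\vartheta\ell^2(\phi_j-\phi_{j'})\ge\vartheta\ell^2\phi_j .$$

Suppose $\phi_j<0$, and note that $\phi_{i+1}<0$ implies $b_i<B$, while $\phi_1\ge0$. If $\phi_{j'}\ge0$ for some $j'\in[j-2\ell,j)$, take the last such $j'$. Otherwise choose $j'\in[j-2\ell,j-\ell)$ minimizing $|\phi_{j'}|$, so that $b_i\ge\ell|\phi_{j'}|$ for $j-\ell\le i<j$. In both cases, summing (19) over $j'\le i<j$ gives (20).

If $\vartheta<1$, then (20) and Young's convolution inequality give
$$\frac{sG}2=\rho\vartheta\ell^2\|\phi\|\le4\ell\|g\| .$$
Hence $\|g\|\ge sG/(8\ell)\ge2\epsilon$.

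Now let $\vartheta=1$, and suppose that $\|g\|<2\epsilon=\rho B\sqrt\ell/8$. By (20) and Cauchy–Schwarz, $|\phi_j|<\sqrt2B/(8\ell)$ for every $j$. Let $j_0$ be the first index with $b_{j_0}\le B/2$. Then $j_0>\ell$, and $B/2<b_i<B$ for $j_0-\ell\le i<j_0$. Summing (19) over these $\ell$ indices gives
$$\frac{B\ell}8>\frac{\sqrt\ell\,\|g\|}\rho\ge\Big(\frac12-\frac{\sqrt2}4\Big)B\ell,$$
which is false. ∎

Let $\beta$ have at least $\ell$ zero coordinates, and put $b=\operatorname{prox}_{2\rho,F}(\beta)$. If some $b_j\le B/2$, then Lemma 5, applied to $g=2\rho(\beta-b)$, gives $\Gamma(\beta)\ge2\epsilon$. Otherwise $\Gamma(\beta)\ge\rho B\sqrt\ell=16\epsilon$. In neither case is $\beta$ an $\epsilon$-stationary point.

The vector $y$ is supported on its first coordinate, and $X$ is lower bidiagonal. After $N$ zero-respecting rounds, every stored coefficient vector is therefore supported on $\{1,\dots,N\}$. Producing an $\epsilon$-stationary point requires
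$$N>p-\ell\ge Z-3\ell^2\ge\frac Z2\ge\frac{\rho K\Delta}{512\,\epsilon^2}.\qquad∎$$
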